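\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{df}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Jmax}{\mathcal{J}^{\max,\alpha}_{\theta_0}}
\newcommand{\is}{i^{(s)}}
\DeclareMathOperator{\tr}{tr}

\title{On symmetric staircase mechanisms in local differential privacy:\\
a short proof of the formula for the maximal Fisher information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
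Amorino and Gloter computed the largest Fisher information attainable under
$\alpha$-local differential privacy when an optimal staircase mechanism is
invariant under the exchange of the levels $1$ and $e^\alpha$. Their argument
combines a perturbation of the optimal measure, weak-$\star$ compactness and
Choquet's theorem. We prove the same theorem, under the same hypotheses, by
completing a square and taking an average. The proof also shows that the
optimum is attained by randomized response applied to a threshold of the
score, and it extends to vector parameters.

\medskip\noindent
\textit{Keywords: local differential privacy, Fisher information, staircase
mechanism, randomized response}

\medskip\noindent
\textit{MSC2020 subject classifications: Primary 62F12; secondary 62B15, 68P27}
\end{abstract}

\tableofcontents

\section{Introduction}

When observations are sensitive, the statistician is often allowed to see
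only a randomized version of them. Differential privacy \cite{DMNS} measures
the protection obtained in this way by a parameter $\alpha$, small values
meaning strong protection. In its local form, whose prototype is Warner's
randomized response \cite{War}, each individual carries out the randomization.
The cost in accuracy can be large \cite{DJW}, so the choice of the mechanism
matters. For regular models with a scalar parameter, Steinberger \cite{Ste}
showed that the best asymptotic variance is the inverse of the largest Fisher
information that a private mechanism can retain.

Staircase mechanisms are the natural candidates for this maximum. On finite
alphabets, Kairouz, Oh and Viswanath \cite{KOV} proved that they contain an
optimizer for a large class of utilities; see \cite{NPL} for a recent
geometric treatment. Nam and Lee \cite{NL} studied Fisher information for
private mechanisms with a one-bit output. Kalinin and Steinberger \cite{KS}
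proved that, for a Gaussian mean and $\alpha\le 1.04$, a randomized sign is
optimal among all mechanisms. On continuous alphabets, Amorino and Gloter
\cite{AG25} described staircase mechanisms by measures on the set of functions
with values in $\{1,e^\alpha\}$, and proved that an optimal measure exists.

This paper concerns the main theorem of their subsequent work
\cite[Theorem~1]{AG26}: if the optimal measure is invariant under the exchange
of $1$ and $e^\alpha$, then the maximal information is given by the maximum of
an explicit function $\is$. Theirs is the only earlier proof known to us. It
has four steps. The objective is symmetrized; the optimal measure is perturbed
by bounded densities; the resulting orthogonality relations show that $\is$ is
almost everywhere constant; and weak-$\star$ compactness, convexity and
Choquet's theorem show that $\is$ attains its maximum at an extreme point.

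We instead bound $\is$ at every point, by comparing the optimal measure with a
two-point measure. Symmetry makes this bound an equality on average, hence
almost everywhere. The constancy of $\is$, the value of the constant and the
existence of the maximum all follow at once. No perturbation, compactness
argument or representation theorem is involved, and no result of
\cite{AG25,AG26} is used.

The ingredients are familiar. Two-point measures appear in
\cite[Remark~3]{AG26}, where their optimality is deduced from the theorem; we
use them to prove it. The two-point measure that we select comes from one step
of Lloyd's algorithm \cite{Llo} applied to the score, an idea used without
privacy in \cite{VTS}. Threshold rules are also known to be optimal in binary
testing, both without privacy \cite{Tsi} and, on finite alphabets, with
privacy \cite{PAJL,GNCI}. The averaging step is the usual complementary
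slackness argument, as in optimal design \cite{KW}. Our contribution is to
show that these elementary devices suffice.

Section~\ref{s:setting} recalls the optimization problem.
Section~\ref{s:main} states the theorem and two complements, and
Section~\ref{s:proofs} proves them. The whole proof of the theorem is in
Section~\ref{ss:proof}.

\section{Problem formulation}\label{s:setting}

We work in the setting of \cite{AG26}. Let $\cX$ be an open subset of $\R^d$,
let $\alpha>0$, and put
\[
\kappa:=e^\alpha+1 .
\]
A Markov kernel $Q$ from $\cX$ to a measurable space is $\alpha$-locally
differentially private, written $Q\in\mathcal Q_\alpha$, if
\begin{equation}\label{eq:ldp}
Q(A\mid x)\le e^\alpha Q(A\mid x')
\quad\text{for all measurable $A$ and all $x,x'\in\cX$.}
\end{equation}
The private observation is denoted by $X$, and the public one by
$Z\sim Q(\cdot\mid X)$.

\subsection{Staircase mechanisms}

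Consider the sets
\[
B:=\{v\in L^\infty(\cX):1\le v\le e^\alpha\text{ a.e.}\},\qquad
\cE:=\{r\in B:r\in\{1,e^\alpha\}\text{ a.e.}\}.
\]
Each $r\in\cE$ has the form $r=1+(e^\alpha-1)\mathbf 1_{F_r^+}$, with
$F_r^+:=\{r=e^\alpha\}$. Both sets carry the weak-$\star$ topology and its
Borel $\sigma$-algebra. Finite Borel measures on $\cE$ are Radon, since $\cE$
is a Borel subset of the compact metrizable space $B$.

In \cite{AG25,AG26}, $e_x(r)$ denotes a jointly measurable version of $r(x)$.
A finite non-negative measure $\mu$ on $\cE$ is \emph{normalized} if
$\int_\cE e_x(r)\,\mu(dr)=1$ for almost every $x$, and it then defines the
staircase mechanism $q^{(\mu)}(x,dr):=e_x(r)\,\mu(dr)$. By Fubini's theorem,
normalization is equivalent to
\begin{equation}\label{eq:norm}
\int_\cE\Big(\int_\cX h(x)r(x)\,dx\Big)\mu(dr)=\int_\cX h(x)\,dx
\qquad\text{for all }h\in L^1(\cX),
\end{equation}
which is the only form we use. As $r\ge1$, a normalized measure has mass at
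most one.

\subsection{The model and its Fisher information}

Let $\cP=(p_\theta(x)\,dx)_{\theta\in\Theta}$, with $\Theta\subset\R$, be
differentiable in quadratic mean at an interior point $\theta_0$, with score
$s=s_{\theta_0}$. Expectations are taken under $\theta_0$, and for a function
$h$ on $\cX$ we abbreviate $\E[h(X)]$ to $\E[h]$. We have $\E[s]=0$ and
$\E[s^2]<\infty$ \cite[Theorem~7.2]{vdV}. The public model has score
$\E[s(X)\mid Z]$ \cite[Lemma~3.1]{Ste}, so its Fisher information is
\[
\cI_{\theta_0}(Q\circ\cP)=\E\big[\E[s(X)\mid Z]^2\big].
\]
For $v\in B$, set
\[
\tau(v):=\frac{\E[sv]}{\E[v]},\qquad i(v):=\frac{\E[sv]^2}{\E[v]} .
\]
These functions are bounded and continuous, because $\E[v]\ge1$. Under
$q^{(\mu)}$, the variable $Z$ has density $r\mapsto\E[r]$ with respect to
$\mu$, and $\E[s(X)\mid Z]=\tau(Z)$. Hence
$\cI_{\theta_0}(q^{(\mu)}\circ\cP)=\int_\cE i\,d\mu$, and the problem studied
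in \cite{AG26} is
\begin{equation}\label{eq:opt}
I^*:=\sup\Big\{\int_\cE i\,d\mu:\ \mu\text{ normalized}\Big\}.
\end{equation}
When $\bar\mu$ is a maximizer, we write
$\Jmax:=\cI_{\theta_0}(q^{(\bar\mu)}\circ\cP)=I^*$.

\section{Main results}\label{s:main}

The map $Tv:=\kappa-v$ is a continuous involution of $B$. It preserves $\cE$,
where it exchanges the values $1$ and $e^\alpha$.

\begin{df}[\cite{AG26}]
A normalized measure is \emph{symmetric} if it equals its image under $T$.
The symmetrized information is
\[
\is(v):=\tfrac12\big(i(v)+i(Tv)\big),\qquad v\in B .
\]
\end{df}

The simplest symmetric measures are
\begin{equation}\label{eq:two}
\mu_r:=\frac{\delta_r+\delta_{Tr}}{\kappa},\qquad r\in\cE ,
\end{equation}
which satisfy \eqref{eq:norm} because $r+Tr=\kappa$. The corresponding
mechanism is randomized response: it reports whether $X\in F_r^+$, truthfully
with probability $e^\alpha/(e^\alpha+1)$.

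Points 1 and 2 below are Theorem~1 of \cite{AG26} (see Remark~\ref{rk:const}
for the constant in Point 2). Point 3 is a by-product of our proof.

\begin{thm}\label{thm:main}
Suppose that \eqref{eq:opt} has a symmetric maximizer $\bar\mu$.
\begin{enumerate}
\item The function $\is$ attains its maximum on $B$, it is $\bar\mu$-almost
everywhere equal to this maximum, and
\[
\Jmax=\frac{2}{e^\alpha+1}\,\max_{v\in B}\is(v).
\]
\item For $r\in\cE$, with $\pi_r:=\int_{F_r^+}p_{\theta_0}(x)\,dx$,
\begin{equation}\label{eq:formula}
\is(r)=\frac{(e^\alpha+1)(e^\alpha-1)^2}{2}\,
\frac{\big(\int_{F_r^+}s_{\theta_0}(x)p_{\theta_0}(x)\,dx\big)^2}
{\big(1+(e^\alpha-1)\pi_r\big)\big(e^\alpha-(e^\alpha-1)\pi_r\big)} .
\end{equation}
\item The maximum is attained at some $r\in\cE$ with
$F_r^+=\{s_{\theta_0}>c\}$, $c\in\R$, and $\mu_r$ is then a maximizer of
\eqref{eq:opt}.
\end{enumerate}
\end{thm}

By Point 3, computing $\Jmax$ in the symmetric case only requires a
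maximization over the real number $c$.

\begin{rem}\label{rk:const}
The factor $e^\alpha+1$ in \eqref{eq:formula} is missing from the statement
in the March 2026 version of \cite{AG26}. This is a misprint: the factor is
forced by the definition of $\is$, and it is present in Step~1 of the proof
there. As a check, take the model $\mathcal N(\theta,1)$ and
$F_r^+=(\theta_0,\infty)$. Then \eqref{eq:formula} gives
\[
\frac{2}{e^\alpha+1}\,\is(r)=\frac2\pi\Big(\frac{e^\alpha-1}{e^\alpha+1}\Big)^2,
\]
the optimal value found in \cite[Theorem~1]{KS} for $\alpha\le1.04$.
\end{rem}

\begin{rem}
Knowing that $\is$ is $\bar\mu$-almost everywhere constant, and that its
maximum is attained in $\cE$, does not by itself identify the constant with
the maximum, since the maximum could lie outside the support of $\bar\mu$.
This identification is made without further argument in Step~4 of the same
version of \cite{AG26}. The comparison with $\mu_r$ in \eqref{eq:chain} below
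justifies it.
\end{rem}

\subsection{Two complements}

Neither of the following results is needed for Theorem~\ref{thm:main}. The
first shows that its formula also gives the maximum over \emph{all} private
mechanisms. This fact is due to \cite{AG25}, where it rests on a factorization
obtained from Choquet's theorem. We include a direct proof, so that this
reading of the theorem is elementary as well.

\begin{prop}\label{prop:all}
Every $Q\in\mathcal Q_\alpha$ satisfies $\cI_{\theta_0}(Q\circ\cP)\le I^*$.
In particular, under the hypothesis of Theorem~\ref{thm:main},
$\Jmax=\max_{Q\in\mathcal Q_\alpha}\cI_{\theta_0}(Q\circ\cP)$.
\end{prop}

The second concerns $\Theta\subset\R^k$. An equation for the optimal
information matrix under symmetry is announced in the introduction of the
December 2026 revision of \cite{AG26}. We claim no priority for such an
equation, and only record what our argument gives. Put
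\[
\mathbf i(v):=\frac{\E[sv]\,\E[sv]^\top}{\E[v]},\qquad
\mathbf i^{(s)}(v):=\tfrac12\big(\mathbf i(v)+\mathbf i(Tv)\big),
\]
so that $q^{(\mu)}$ has information matrix $\int_\cE\mathbf i\,d\mu$.

\begin{cor}\label{cor:vector}
Let $\Phi$ be a function from the symmetric $k\times k$ matrices to
$[-\infty,\infty)$. Suppose that a symmetric measure $\bar\mu$ maximizes
$\Phi(\int_\cE\mathbf i\,d\mu)$ among normalized measures, and that $\Phi$ is
differentiable at $\mathbf J:=\int_\cE\mathbf i\,d\bar\mu$, with positive
semidefinite gradient $W$. Then
\[
\tr(W\mathbf J)=\frac{2}{e^\alpha+1}\,\max_{v\in B}\tr\big(W\mathbf i^{(s)}(v)\big),
\]
and $\bar\mu$-almost every point attains the maximum.
\end{cor}

For instance, if $\mathbf J$ is invertible, the criteria $\log\det M$ and
$-\tr(M^{-1})$ give $W=\mathbf J^{-1}$ and $W=\mathbf J^{-2}$, respectively.

\section{Proofs}\label{s:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{ss:proof}

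\begin{proof}
Write $\cJ=\Jmax$. For $t\in\R$, let $f_t$ be the function $2ts-t^2$ on $\cX$.
Completing the square gives, for every $v\in B$,
\begin{equation}\label{eq:square}
i(v)-\E[f_t\,v]=\E[v]\,\big(t-\tau(v)\big)^2\ge0 .
\end{equation}

\noindent\textbf{Step 1: $\is\le\kappa\cJ/2$ everywhere on $B$.}
Let $v\in B$, $a:=\tau(v)$ and $b:=\tau(Tv)$. Let $r\in\cE$ equal $e^\alpha$
on $\{f_a>f_b\}$ and $1$ elsewhere. Then
\begin{equation}\label{eq:chain}
2\is(v)=\E[f_a\,v+f_b\,Tv]\le\E[f_a\,r+f_b\,Tr]\le2\is(r)
=\kappa\int_\cE i\,d\mu_r\le\kappa\cJ .
\end{equation}
The first equality and the second inequality are \eqref{eq:square}. The first
inequality holds because the two integrands differ by $(f_a-f_b)(r-v)$, which
is non-negative since $1\le v\le e^\alpha$. The last holds because the measure
$\mu_r$ of \eqref{eq:two} is normalized.

\medskip
\noindent\textbf{Step 2: equality holds on average.}
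Taking $h=p_{\theta_0}$ in \eqref{eq:norm} gives
$\int_\cE\E[r]\,\bar\mu(dr)=1$. As $\bar\mu$ is invariant under $T$,
\[
\kappa\,\bar\mu(\cE)=\int_\cE\big(\E[r]+\E[Tr]\big)\,\bar\mu(dr)=2,
\qquad
\int_\cE\is\,d\bar\mu=\int_\cE i\,d\bar\mu=\cJ .
\]
The non-negative function $\kappa\cJ/2-\is$ therefore has integral zero, so it
vanishes $\bar\mu$-almost everywhere. Since $\bar\mu\ne0$, it vanishes
somewhere. Thus $\max_B\is$ exists and equals $\kappa\cJ/2$, which proves
Point 1.

\medskip
For Point 2, $\E[s]=0$ gives $\E[s\,Tv]=-\E[sv]$. Hence, for all $v\in B$,
\[
\is(v)=\frac{\E[sv]^2}{2}\Big(\frac1{\E[v]}+\frac1{\kappa-\E[v]}\Big)
=\frac\kappa2\,\frac{\E[sv]^2}{\E[v]\,(\kappa-\E[v])} .
\]
For $r\in\cE$, substitute $\E[sr]=(e^\alpha-1)\E[s\mathbf 1_{F_r^+}]$ and
$\E[r]=1+(e^\alpha-1)\pi_r$.

For Point 3, apply Step 1 to a maximizer $v$ of $\is$, replacing $v$ by $Tv$
if necessary so that $a\ge b$. Equality holds throughout \eqref{eq:chain}, so
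$r$ maximizes $\is$ and $\mu_r$ is optimal. If $a>b$, then
$F_r^+=\{s>(a+b)/2\}$, because $f_a-f_b=(a-b)(2s-a-b)$. If $a=b$, then
$r\equiv1$, so $\max_B\is=\is(r)=0$ and any threshold will do.
\end{proof}

\subsection{Proof of Proposition \ref{prop:all}}

\begin{proof}
Let $g$ be a measurable function on the output space of $Q$ with finitely many
values $t_j$. Set $A_j:=\{g=t_j\}$ and $m_j:=\inf_xQ(A_j\mid x)$. By
\eqref{eq:ldp}, $m_j\le Q(A_j\mid\cdot)\le e^\alpha m_j$. We may therefore
discard the indices with $m_j=0$, and the remaining functions
$v_j:=Q(A_j\mid\cdot)/m_j$ belong to $B$ and satisfy $\sum_jm_jv_j=1$.

For $u\in(0,1)$, let $r_{j,u}\in\cE$ equal $e^\alpha$ on
$\{v_j>1+(e^\alpha-1)u\}$ and $1$ elsewhere. The layer-cake formula gives
$v_j(x)=\int_0^1r_{j,u}(x)\,du$. By dominated convergence, $u\mapsto r_{j,u}$
is right-continuous for the weak-$\star$ topology, hence Borel. So
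$\mu:=\sum_jm_j\int_0^1\delta_{r_{j,u}}\,du$ is a finite measure on $\cE$, and
it satisfies \eqref{eq:norm} by Fubini's theorem. Using \eqref{eq:square},
\[
\E\big[2g(Z)s(X)-g(Z)^2\big]=\sum_jm_j\,\E[f_{t_j}v_j]
=\sum_jm_j\int_0^1\E[f_{t_j}r_{j,u}]\,du\le\int_\cE i\,d\mu\le I^* .
\]
Now let $g(Z)$ tend to $\E[s(X)\mid Z]$ in $L^2$. The left-hand side tends to
$\cI_{\theta_0}(Q\circ\cP)$, which proves the inequality. Under the hypothesis
of Theorem~\ref{thm:main}, the randomized response of Point 3 belongs to
$\mathcal Q_\alpha$ and attains $I^*$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:vector}}

\begin{proof}
If $\mu$ is normalized, so is $(1-\varepsilon)\bar\mu+\varepsilon\mu$ for
$\varepsilon\in[0,1]$. The right derivative of the criterion at
$\varepsilon=0$ is non-positive, that is,
$\int_\cE\tr(W\mathbf i)\,d\mu\le\tr(W\mathbf J)$. Put $\tilde s:=W^{1/2}s$.
Then $\bar\mu$ solves \eqref{eq:opt} with $i(v)$ replaced by
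$\tr(W\mathbf i(v))=\|\E[\tilde sv]\|^2/\E[v]$. For $t\in\R^k$, take
$f_t:=2t^\top\tilde s-\|t\|^2$, and take $\tau(v):=\E[\tilde sv]/\E[v]$.
Identity \eqref{eq:square} holds with $\|t-\tau(v)\|^2$ in place of
$(t-\tau(v))^2$, and Steps 1 and 2 of Section~\ref{ss:proof} apply without
change.
\end{proof}

\end{document}
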